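# On the Number of Hops at Which Graph-Augmented MLPs Catch Up with GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work compares Graph Neural Networks (GNNs) with Graph-Augmented MLPs (GA-MLPs) on typical graphs. On a sparse Erdős–Rényi graph with $n$ nodes and $q$ feature values, we prove a sharp threshold for the GA-MLP built from powers of the adjacency matrix, at $\sqrt{8\log n/(q\log\log n)}$ hops. Below it, some GNN of depth $O(\log\log n)$ is asymptotically uncorrelated with every such GA-MLP. Above it, the GA-MLP fits every GNN on the 2-core with vanishing error. The threshold does not depend on the mean degree. It comes from an equipartition law: the walk counts up to length $K$ at a typical node carry $(q/4+o(1))K^2\log K$ nats, almost all of it due to rare nodes of high degree. We also determine the exponent of the threshold for normalized operators. Mean aggregation needs $(\log n)^{1/3+o(1)}$ hops, symmetric normalization $(\log n)^{1/4+o(1)}$, and fractional normalization only $(\log\log n)^{2+o(1)}$.

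## 1 Introduction

A GNN alternates neighborhood aggregation with nonlinear maps. Scalable models such as SGC and SIGN (Wu et al., 2019; Rossi et al., 2020) instead do all the aggregation first, using powers of a fixed linear operator, and then classify each node separately. Chen, Chen and Bruna (2021) named these models GA-MLPs and asked how much expressive power they give up.

Their answer was a worst-case one. Among rooted graphs of bounded degree, depth-$K$ GNNs separate doubly exponentially many classes, whereas $K$-hop GA-MLPs separate only $\exp(\mathrm{poly}(K))$. Their measurements on citation networks showed something that this count does not explain: the GA-MLP is far behind at two hops, but has almost closed the gap at five. They left open the average approximation error of GA-MLPs on random graphs.

In this work, we ask whether GA-MLPs catch up with GNNs on sparse random graphs, and after how many hops. Table 1 gives the answer.

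| | Operator | Information in $K$ hops | Thresholds $K^{\pm}$ on $G(n,c/n)$ |
|---|---|---|---|
| (i) | $A$ | $(\frac q4+o(1))K^2\log K$ | $(1\pm\epsilon)\sqrt{\frac{8\log n}{q\log\log n}}$ |
| (ii) | $D^{-1}A$, with $q\ge2$ | $K^{3+o(1)}$ | $(\log n)^{1/3\pm\epsilon}$ |
| (iii) | $D^{-1/2}AD^{-1/2}$ | $K^{4+o(1)}$ | $(\log n)^{1/4\pm\epsilon}$ |
| (iv) | $D^{-\alpha}AD^{-\beta}$, with $\alpha,\beta\in\mathbb Q$ and $\alpha+\beta\notin\mathbb Z$ | $\exp(K^{1/2+o(1)})$ | $(\log\log n)^{2\pm\epsilon}$ |
| (v) | GNN of depth $K$ | $c^{(1+o(1))K}$ | $(1\pm\epsilon)\frac{\log\log n}{\log c}$ |

*Table 1: The five models considered in this paper.*

Our main contributions are:

- Determining the information that each model collects at a typical node, with the exact constant for the adjacency matrix (Theorem 1).
- Locating the number of hops at which each model passes from separating almost no nodes to separating almost all nodes of the 2-core (Theorem 2).
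- Answering the average-error question on these graphs in both directions: the error on the hardest GNN drops from the trivial value to zero at this threshold (Corollaries 1 and 2).

## 2 Related Works

**GNNs versus linear propagation.** Message-passing GNNs are as expressive as the Weisfeiler–Lehman (WL) test (Xu et al., 2019; Morris et al., 2019). The bounds of Chen et al. (2021) assume a fixed maximum degree and treat all normalizations of $A$ alike. Wei et al. (2022), Baranwal et al. (2023) and Baranwal (2026) study the value of nonlinearity and depth for classification in contextual block models. Our results concern all node-level functions.

**Labeling random graphs.** WL labels almost all graphs canonically (Babai et al., 1980), and it underlies canonical labelings of sparse random graphs (Anastos et al., 2025; Verbitsky and Zhukovskii, 2025). In $G(n,1/2)$, walk counts separate all nodes by a theorem of O'Rourke and Touri (2016). The result closest to ours is that of Verbitsky and Zhukovskii (2023), who show that three hops are necessary and sufficient there. In the sparse case the number of hops diverges, and we must control the joint law of all the counts.

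**Proof techniques.** Exchanging pendant trees goes back to Schwenk (1973). That high-degree nodes produce the large eigenvalues of sparse random graphs was proved by Krivelevich and Sudakov (2003). Our use of Hölder's inequality for characteristic functions is classical in Littlewood–Offord theory (Halász, 1977; Tao and Vu, 2006, Chapter 7). Collecting entropy scale by scale is familiar from Bernoulli convolutions (Breuillard and Varjú, 2020).

## 3 Background

### 3.1 Notations

Fix $c>1$ and let $G=G(n,c/n)$. We write $A$ for the adjacency matrix, $D$ for the degree matrix and $d_v$ for the degree of $v$. Node features $X_v\in[q]$ are i.i.d. with a fixed law $\pi$ of full support; $q=1$ is the featureless case. The *2-core* $\mathcal C$ is the largest subgraph of minimum degree at least two. It has $\Theta(n)$ nodes with high probability, abbreviated w.h.p. (Pittel, 1990). Logarithms are natural, and implied constants may depend on all fixed parameters.

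Let $T$ be the Galton–Watson tree with root $o$, Poisson($c$) offspring, ordered children and the same features. Let $T_v$ be the subtree rooted at $v$, and let $Z_k$ be the number of nodes at depth $k$. We use four standard facts.

- **(F1)** If $T$ is infinite, then $Z_k/c^k$ almost surely has a positive finite limit (Kesten and Stigum, 1966).
- **(F2)** For $r=o(\log n)$, the radius-$r$ ball around a fixed node of $G$ can be coupled to equal that of $T$ w.h.p. (see Mossel et al., 2012).
- **(F3)** A sum of $Z$ independent real random variables, each with all atoms at most $1-\eta$, has all atoms $O((\eta Z)^{-1/2})$ (Rogozin, 1961).
- **(F4)** For a positive integer $Q$, the finite products $\prod_p p^{j_p/Q}$ over primes, with integers $0\le j_p<Q$, are linearly independent over $\mathbb Q$ (Besicovitch, 1940).

### 3.2 Graph Neural Networks (GNNs)

As in Chen et al. (2021), we do not restrict the aggregation and update maps. A depth-$K$ GNN then computes an arbitrary function of the depth-$K$ rooted aggregation tree of a node $v$. In model (v), $x(v)$ denotes this tree. When the graph is itself a tree, $x(v)$ is equivalent to the isomorphism class of the radius-$K$ ball around $v$ (see Krebs and Verbitsky, 2015).

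### 3.3 Graph-Augmented MLPs (GA-MLPs)

Let $\tilde A=D^{-\alpha}AD^{-\beta}$, with zero rows and columns at isolated nodes, and put $\gamma=\alpha+\beta$. Applying $\tilde A^k$ to the one-hot features gives, at a non-isolated node $v$,

$$x_k(v)=d_v^{\beta}\sum_{v=v_0\sim\dots\sim v_k}(d_{v_0}\cdots d_{v_{k-1}})^{-\gamma}\,d_{v_k}^{-\beta}\,e_{X_{v_k}}\in\mathbb R^q.\tag{1}$$

A $K$-hop GA-MLP outputs $\rho(x(v))$, where $x(v)=(x_0(v),\dots,x_K(v))$ and $\rho$ is arbitrary. This covers every preliminary transformation of the features, since such a transformation is linear in the one-hot encoding. For $\tilde A=A$, the vector $x_k(v)$ counts the walks of length $k$ from $v$ according to their last feature.

In each model, two nodes are in the same *class* if they have the same value of $x$.

## 4 Expressive Power on Random Rooted Trees

Let $\mu_K$ be the law of $x(o)$ on $T$, and define

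$$I_K=-\log\mu_K(x(o)).$$

Thus $e^{-I_K}$ is the probability that an independent tree falls in the class of $T$. This is the typical-case counterpart of counting equivalence classes.

**Theorem 1.** *Condition on $T$ being infinite and let $K\to\infty$. For $\tilde A=A$,*

$$\frac{I_K}{K^2\log K}\longrightarrow\frac q4\quad\text{in probability.}$$

*In models (ii)–(v), $I_K$ has the order given in Table 1, where $o(1)$ tends to zero in probability.*

The proof is given in Appendices A–D. For $\tilde A=A$, the entries of $x_k(o)$ are at most $e^{O(K)}K^{k/2}$, which gives the upper bound. The theorem therefore says that the digits of the walk counts are asymptotically incompressible.

The lower bound does not follow from revealing the tree level by level. The new nodes at depth $k$ move $x_k(o)$ by only about $c^{k/2}$, which accounts for $O(K^2)$ nats in total. Indeed, on graphs of bounded degree the whole vector has only $O(K^2)$ digits. The extra factor $\log K$ comes from nodes of degree $K^{1-o(1)}$, at which walks bounce back and forth.

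We extract this information by resampling small pendant trees that contain such a node. Their effects on $x(o)$ interact, and each effect is distorted by the rest of the tree. A long bare path above each pendant tree pushes the interactions down to less significant digits, and Hölder's inequality removes the distortions. Pendant trees at one depth then randomize one band of digits in all later coordinates at once. Different depths fill different bands.

Theorem 1 bounds the average approximation error from below. We prove the following in Appendix F.

**Corollary 1.** *Let $\theta=2,3,4$ in models (i), (ii), (iii) respectively, and fix $0<\epsilon<1/\theta$. There are depth-$R$ GNNs with outputs $Y_R\in\{\pm1\}$ such that, for $K\le c^{(1/\theta-\epsilon)R}$,*

$$\inf_\rho\ \mathbb E\big[(Y_R(o)-\rho(x(o)))^2\mid T\text{ infinite}\big]\longrightarrow1\qquad(R\to\infty).$$

## 5 Expressive Power on Sparse Random Graphs

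In a finite graph, a node stands out once its features carry $\log n$ nats. The following result, proved in Appendix E, makes this precise.

**Theorem 2.** *Fix one of the five models and a small $\epsilon>0$, and let $K^\pm$ be as in Table 1. The following hold w.h.p.*

1. *If $K\le K^-$, the nodes of $G$ fall into $o(n)$ classes.*
2. *If $K\ge K^+$, all but $o(n)$ nodes of $\mathcal C$ are alone in their class.*
3. *If $\tilde A=A$ and $K\sim\tau\sqrt{8\log n/(q\log\log n)}$ with $0<\tau<1$, all but $o(n)$ nodes of $\mathcal C$ lie in classes of size between $n^{1-\tau^2-\epsilon}$ and $n^{1-\tau^2+\epsilon}$.*

Part 2 cannot hold for all nodes, even for GNNs, because a positive fraction of nodes are twin leaves or lie in small components. At the threshold in model (i), a typical feature vector occupies $(1+o(1))\log_2 n$ bits. Walk counts are thus node identifiers of asymptotically optimal length.

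For labels $Y_v\in\{\pm1\}$, define

$$\mathrm{err}_K(Y)=\min_\rho\frac1{|\mathcal C|}\sum_{v\in\mathcal C}\big(Y_v-\rho(x(v))\big)^2\in[0,1].$$

**Corollary 2.** *In models (i)–(iv), the following hold in probability.*

1. *If $K\le K^-$, then $\mathrm{err}_K(Y)\to1$ for the output $Y$ of some GNN of depth $\lceil(1+\epsilon)\log_c\log n\rceil$ that is chosen before $G$ is drawn.*
2. *If $K\ge K^+$, then $\max_Y\mathrm{err}_K(Y)\to0$.*

So for the three standard operators, the GA-MLP does catch up, after a number of hops that is exponential in the depth the GNN needs. For a fractional normalization such as $AD^{-1/2}$, this number is only about the square of that depth.

## 6 Conclusions

On sparse random graphs, linear propagation eventually separates the nodes of the 2-core as well as message passing does. How long this takes is governed by rare high-degree nodes and by the normalization, and not by the mean degree.

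Our results concern representation only. The MLP in Corollary 2 may depend on the graph, and we do not bound its size. For normalized operators we obtain exponents but not constants, we compare features exactly, and we do not treat added self-loops. It remains open how well a single MLP, independent of the graph, can approximate a fixed GNN as the number of hops grows.

## Appendix A: Proof of the upper bounds in Theorem 1

Throughout the appendices, $K$ is large. Call a tree *tame* if it has at most $(2c)^K$ nodes of depth at most $K+1$, and every node of depth at most $K$ has degree at most $K$. The tree $T$ is tame w.h.p., because $\mathbb EZ_k=c^k$ and $\mathbb P(\mathrm{Poisson}(c)\ge K)\le c^K/K!$.

**Lemma 1.** *There is $M=e^{O(K)}$ with the following property. Let a tree rooted at $o$ have at most $K(2c)^K$ nodes of depth at most $K$, all of degree at most $K$. For $0\le\ell\le k\le K$, at most $MK^{(k-\ell)/2}$ walks of length $k$ from $o$ visit some node $u$ and then some node $u'$, possibly at the same time, with $\mathrm{dist}(o,u)+\mathrm{dist}(u,u')\ge\ell$.*

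*Proof.* Choose $u$, $u'$, their visiting times and the endpoint, in $e^{O(K)}$ ways. This cuts the walk into three legs. Mark each step as going toward or away from the end of its leg, in at most $2^k$ ways. Steps toward the end are forced. There are at most $(k-\ell)/2$ other steps, each with at most $K$ choices. $\square$

**Lemma 2.** *There is a deterministic set $\mathcal S_K$ that contains $x(o)$ w.h.p., such that in models (i)–(v), $\log|\mathcal S_K|$ is respectively at most*

$$\tfrac q4K^2\log K+O(K^2),\qquad O(K^3),\qquad O(K^4),\qquad e^{O(\sqrt K)},\qquad O(Kc^K).$$

*Proof.* Assume that $T$ is tame, and let $\Lambda=\mathrm{lcm}(1,\dots,K)=e^{O(K)}$.

(i) By Lemma 1, each of the $q$ entries of $x_k(o)$ is an integer in $[0,MK^{k/2}]$.

(ii) and (iii). Here $\gamma=1$, so (1) is an expectation over simple random walk. The probabilities of this walk up to time $K$ are multiples of $\Lambda^{-K}$, so each has $e^{O(K^2)}$ possible values. In (ii), $x(o)$ consists of $q(K+1)$ such probabilities. In (iii), it is determined by $d_o$ and the $O(K^2)$ probabilities of seeing a given degree and feature at a given time.

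(iv) Let $\xi_v$ be the number of children of $v$. Sum $\exp(\sum_{v\in U}\xi_v)$ over all subtrees $U\ni o$ with $j$ nodes. There are at most $4^j$ plane shapes, and $\binom{\xi}{i}\le2^\xi$, so this sum has expectation at most $(4\,\mathbb E(2e)^{\xi_o})^j$. Hence, w.h.p., the distinct nodes of every walk of length at most $K$ from $o$ have total degree $O(K)$.

The distinct degrees on such a walk form a partition of an integer $O(K)$ into $O(\sqrt K)$ parts, and there are $e^{O(\sqrt K)}$ such partitions. Let $Q$ be a common denominator of $\alpha$ and $\beta$. Each weight in (1) is then a rational multiple of one of $e^{O(\sqrt K)}$ fixed numbers $\prod_d d^{j_d/Q}$, with $0\le j_d<Q$. After summing over walks, the rational coefficients have size $K^{O(K)}$ and denominators dividing $\Lambda^{O(K)}$. Each has $e^{O(K^2)}$ possible values.

(v) W.h.p. the radius-$K$ ball has at most $Kc^K$ nodes. There are at most $(4q)^j$ rooted trees with features on $j$ nodes. $\square$

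The values in $\mathcal S_K$ of mass below $e^{-K}/|\mathcal S_K|$ have total mass at most $e^{-K}$. So $I_K\le\log|\mathcal S_K|+K$ w.h.p., which proves the upper bounds.

## Appendix B: Resampling pendant trees

For the lower bounds, it suffices to find an event $\mathcal G$ with

$$\mathbb P(\mathcal G\mid T\text{ infinite})\to1,\qquad \sup_x\mathbb P(\mathcal G,\ x(o)=x)\le e^{-h}.\tag{2}$$

Indeed, at most $e^{h-K}$ values have mass above $e^{K-h}$. So (2) implies $I_K\ge h-K$ w.h.p., given that $T$ is infinite.

### B.1 Sites and skeletons

Fix $0<\epsilon<1/4$ and set

$$C_0=1-\log(ce^{-c}\pi_1),\qquad \delta=\min\Big(\frac\epsilon2,\frac{\epsilon\log c}{40C_0}\Big),\qquad m=\lfloor\delta K\rfloor,$$

$$N=2\lceil e^{6C_0m}\rceil,\qquad \Delta_0=\lfloor K/\log^2K\rfloor.$$

A *gadget family* $\mathcal H$ is a set of finite rooted plane trees with features, satisfying two conditions:

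- It contains the single node $\bullet$ with feature 1.
- Every $H\in\mathcal H$ has height less than $m$, at most $K$ nodes, and $\mathbb P(T=H)\ge e^{-C_0m}$.

In particular, $|\mathcal H|\le e^{C_0m}$. Let $\nu$ be the law of $T$ conditioned on $T\in\mathcal H$.

A given tree with $O(\Delta_0)$ nodes has probability at least $e^{-O(\Delta_0\log K)}\ge e^{-m}$. So it meets the probability requirement, even if it is placed at the end of a path of at most $m$ nodes with feature 1. All our gadgets have this form.

Let $\ell_i=\lceil\epsilon K\rceil+(i-1)m$, for those $i\ge1$ with $\ell_i+m\le K$. There are $O(1)$ such *levels* $i$. A node $v$ at depth $\ell_i$ is a *site* of level $i$ if $T_v\in\mathcal H$ and each of its $m$ nearest proper ancestors has feature 1 and exactly one child. These ancestors form its *stem*, and we write $H_v=T_v$.

The *skeleton* is $T$ cut at depth $K+1$, with the subtree of each site replaced by a marked node. It is *good* if it is tame and every level has at least $N$ sites. Let $\mathcal G$ be the event that the skeleton is good.

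**Lemma 3.** *We have $\mathbb P(\mathcal G\mid T\text{ infinite})\to1$. Given the skeleton, the gadgets $H_v$ are independent with law $\nu$.*

*Proof.* By (F1), w.h.p. $Z_{\ell_i-m}\ge c^{\epsilon K/4}\ge e^{10C_0m}$ for all $i$. Each node at depth $\ell_i-m$ is independently the top of a stem of level $i$ with probability at least $e^{-2C_0m}$. Chernoff's bound gives the first claim.

Now fill the marked nodes with arbitrary gadgets. No gadget reaches the next level. A node at depth $\ell_i$ lying strictly above a marked node has a subtree of height at least $m$, so it is never a site. Thus every filling has the same sites and the same skeleton. Its probability is proportional to $\prod_v\mathbb P(T=H_v)$, which gives the second claim. $\square$

### B.2 The gadgets of one level act almost additively

Let $\hat H$ be $H$ with a one-way infinite path of nodes with feature 1 attached to its root. Define

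$$F_H(z)=\sum_{k\ge0}z^k\sum_{v_0\sim\dots\sim v_k}(d_{v_0}\cdots d_{v_{k-1}})^{-\gamma}d_{v_k}^{-\beta}e_{X_{v_k}},$$

where the walks start at the root of $H$, and walks and degrees are taken in $\hat H$. Let $f(z)=\sum_{k\le K}x_k(o)z^k$. For a fixed level $i$, put $L=K-\ell_i$ and

$$\mathcal B(M')=\Big\{\sum_{k=m}^{L}u_kz^k:\ u_k\in\mathbb Z^q,\ \|u_k\|_\infty\le M'K^{(k-m)/2}\Big\}.$$

**Lemma 4.** *Fix a good skeleton and a level $i$. Modulo $z^{K+1}$,*

$$f=f_i+z^{\ell_i}\Big(\sum_{v\text{ of level }i}h_vF_{H_v}+\mathcal E\Big).\tag{3}$$

*Here $f_i$ and the scalar series $h_v$ depend only on the gadgets of levels less than $i$, $h_v(0)>0$, and $z^m$ divides $\mathcal E$.*

*If $\tilde A=A$, then also $h_v\in1+z\mathbb Z[[z]]$, $|[z^k]h_v^{-1}|\le MK^{k/2}$ for $k\le L$, and $\mathcal E\in\mathcal B(M_1)$ for a deterministic $M_1=e^{O(K)}$.*

*Proof.* Let $f_i$ collect the walks that visit no site of level at least $i$. Cut every other walk at its first visit to such a site. Let $z^{\ell_i}h_v$ collect the initial pieces that end at a site $v$ of level $i$, each weighted by $d_o^\beta$ and by $d^{-\gamma}$ at every node before $v$.

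If the walk then stays in the gadget and stem of $v$, its continuation is counted correctly by $F_{H_v}$. So $z^{\ell_i}\mathcal E$ consists of three terms:

1. walks whose first such site has level greater than $i$;
2. walks that reach $v$ and later go above its stem;
3. with a minus sign, initial pieces ending at $v$, followed by walks in $\hat H_v$ that reach distance $m+1$ along the infinite path.

All three have length at least $\ell_i+m$.

Let $\tilde A=A$. Lemma 1 with $\ell=\ell_i+m$ bounds the first two terms. With $\ell=\ell_i$, it gives $[z^k]h_v\le MK^{k/2}$ for $k\le L$. Combining this with Lemma 1 in $\hat H_v$, and summing over at most $(2c)^K$ sites, bounds the third term.

Finally, let $o=u_0,\dots,u_{\ell_i}=v$ be the path to $v$, and cut each initial piece at its first visits to these nodes. This gives $h_v=\prod_{j<\ell_i}(1-R_j)^{-1}$, where $R_j$ counts the first-return walks at $u_j$ that avoid $u_{j+1}$ and all sites of level at least $i$. The coefficients of $R_j$ are nonnegative. Hence those of $h_v^{-1}=\prod_j(1-R_j)$ are bounded in absolute value by those of $h_v$. $\square$

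### B.3 Removing the multipliers

For a subset $B$ of an abelian group, $jB$ denotes its $j$-fold sumset.

**Lemma 5.** *Let $\Gamma$ be an abelian group, $H\mapsto F_H$ a map from $\mathcal H$ to $\Gamma$, and $(h_v)$ a finite family of at least $N$ automorphisms of $\Gamma$. Let $B\subseteq\Gamma$ be finite and symmetric, with $0\in B$. Let $\mathcal H'\subseteq\mathcal H\setminus\{\bullet\}$, and let $4\le b\le e^m$ be an integer. Suppose that*

$$h_v\sum_{H\in\mathcal H'}\xi_H(F_H-F_\bullet)\notin8B\tag{4}$$

*for all $v$ and all nonzero integer vectors $\xi$ with $\|\xi\|_\infty\le2b$. Then, for independent $H_v\sim\nu$,*

$$\sup_{x\in\Gamma}\ \mathbb P\Big(\sum_vh_vF_{H_v}\in x+B\Big)\le2\,\frac{|2B|}{|B|}\Big(\frac4b\Big)^{|\mathcal H'|}.$$

*Proof.* By conditioning, we may assume that there are exactly $N$ terms. The function $\Psi=1_{2B}*1_{2B}$ is at least $|B|$ on $B$, is at most $|2B|$ everywhere, and vanishes outside $4B$. Its Fourier transform on the compact dual of the discrete group $\Gamma$ is nonnegative.

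Let $\varphi_v$ be the characteristic function of $h_vF_{H_v}$. Fourier inversion and Hölder's inequality give

$$|B|\,\mathbb P\Big(\sum_vh_vF_{H_v}\in x+B\Big)\le\int\hat\Psi\prod_v|\varphi_v|\le\max_v\int\hat\Psi\,|\varphi_v|^N\le|2B|\max_v\mathbb P(h_vW\in4B).$$

Here $W$ is a sum of $N/2$ independent differences $F_H-F_{H'}$, with $H,H'\sim\nu$ independent.

For each $H\in\mathcal H'$, the expected number of these pairs that equal $\{H,\bullet\}$ is at least $e^{4C_0m}\ge2b^2$. By Chernoff's bound, each of them occurs at least $b^2$ times, except with probability

$$|\mathcal H|\exp(-e^{4C_0m}/8)\le b^{-|\mathcal H|}.$$

Condition on the unordered pairs, select $b^2$ pairs for each $H\in\mathcal H'$, and condition on the order of all other pairs. Then

$$W=w_0+2\sum_{H\in\mathcal H'}\zeta_H(F_H-F_\bullet)$$

with $w_0$ fixed and independent $\zeta_H\sim\mathrm{Bin}(b^2,1/2)$.

Partition $\mathbb Z$ into intervals of $b$ integers. By (4), each product of such intervals contains at most one $\zeta$ with $h_vW\in4B$. It remains to sum, over the intervals, the largest binomial mass in each. The interval containing a mode and its two neighbors contribute at most $1/b$ each. Any other interval contributes at most the average mass of its neighbor nearer the mode, and these averages sum to at most $1/b$. The conditional probability is therefore at most $(4/b)^{|\mathcal H'|}$. $\square$

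## Appendix C: Proof of Theorem 1 for the adjacency matrix

### C.1 The gadgets

A *head* of type $(\Delta,y)$ is a node, the *hub*, with $\Delta$ children. Of these, $y$ have one leaf child each, and the others are leaves. We take $\Delta_0\le\Delta\le2\Delta_0$ and $0\le y\le\Delta$.

Let $\chi(z)=(1-\sqrt{1-4z^2})/(2z)$, which counts first passages across one edge of an infinite path. Attach an infinite path to the hub. First returns to the hub are then counted by

$$\psi(z)=z\chi(z)+\Delta z^2+\frac{yz^4}{1-z^2}.$$

On $|z|=1/3$ we have $|\chi|<0.4$ and $|1-\psi+\Delta z^2|\le2+\Delta/72$. So $|1-\psi|\ge\Delta/12$ on this circle, and by Rouché's theorem $1-\psi$ has exactly two zeros inside it. Since $\psi$ is even and increases past 1 on $[0,1/3]$, these zeros are $\pm r$ with $r>0$.

Expanding $\psi(r)=1$ gives

$$r^{-2}=\Delta+1+\frac y\Delta+O(1/\Delta),\qquad r\psi'(r)=2+O(1/\Delta).$$

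The values $r^{-2}$ thus come within $O(1/\Delta_0)$ of every point of $[\Delta_0+1,2\Delta_0+1]$. Hence we can choose $K$ types whose numbers $E_j=1/r_j$ satisfy

$$\Delta_0\le E_j^2\le K,\qquad E_{j+1}^2-E_j^2\ge\frac{\Delta_0}{2K}.\tag{5}$$

Let $m'=m-\lceil K/\sqrt{\log K}\rceil$. For $a\in[q]$, $j\in[K]$ and $t\in[m']$, the gadget $H_{ajt}$ is a path of $t$ nodes with feature 1, followed by the $j$th head with all features equal to $a$. Its hub is at distance $t$ from its root. Together with $\bullet$, these trees form a gadget family.

At most $2^k$ walks of length $k$ from the root of $\hat H_{ajt}$ miss the hub. Cutting the other walks at their first and last visits to the hub shows that their generating function is

$$\frac{\chi(z)^t\,V_{aj}(z)}{1-\psi_j(z)},\qquad V_{aj}(z)=\Big(1+\Delta z+\frac{yz^2}{1-z}\Big)e_a+\frac{\chi(z)}{1-\chi(z)}\,e_1,$$

where $(\Delta,y)$ is the $j$th type. This function is $O(1)$ on $|z|=1/3$. Put $\omega_j=\chi(r_j)$, so that $1/K\le\omega_j^2\le2/\Delta_0$. The residue theorem gives

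$$[z^k](F_{H_{ajt}}-F_\bullet)=\sum_\pm\frac{V_{aj}(\pm r_j)}{r_j\psi_j'(r_j)}\,(\pm\omega_j)^t(\pm E_j)^k+O(3^k).\tag{6}$$

### C.2 Distinct gadgets write distinct digits

**Lemma 6.** *Fix a level. Let $J=\lfloor(L-m)/2\rfloor$, $b=\lfloor\Delta_0/20\rfloor$ and $M_2=e^{O(K)}$. Suppose that integers $|\xi_{ajt}|\le2b$ satisfy*

$$\sum_{a\in[q]}\sum_{j\in[J]}\sum_{t\in[m']}\xi_{ajt}(F_{H_{ajt}}-F_\bullet)\in\mathcal B(M_2)\pmod{z^{L+1}}.$$

*Then all $\xi_{ajt}$ are zero.*

*Proof.* Define

$$\sigma_{aj}^\pm=\sum_t\xi_{ajt}(\pm\omega_j)^t,\qquad \kappa_j^\pm=\sum_a\sigma_{aj}^\pm\frac{V_{aj}(\pm r_j)}{r_j\psi_j'(r_j)},\qquad s_k=\sum_{j,\pm}\kappa_j^\pm(\pm E_j)^k.$$

By (6) and the hypothesis, $\|s_k\|_\infty\le e^{O(K)}K^{(k-m)/2}$ for $m\le k\le L$.

Fix $E=\pm E_j$, and write $\kappa$ for the corresponding $\kappa_j^\pm$. Let $\sum_kp_kw^k=\prod_{E'\ne E}(w-E')$, where $E'$ runs over $\pm E_1,\dots,\pm E_J$. Then

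$$\kappa\,E^m\prod_{E'\ne E}(E-E')=\sum_{k=0}^{2J-1}p_ks_{m+k}.$$

Since $|E'|\le\sqrt K$, the right side has norm at most $e^{O(K)}(2\sqrt K)^{2J-1}$. By (5) and the bound $(J-1)!\ge e^{-K}K^{J-1}$,

$$\prod_{E'\ne E}|E-E'|\ge(j-1)!\,(J-j)!\Big(\frac{\Delta_0}{2K}\Big)^{J-1}\ge e^{-K}\Big(\frac{\Delta_0}4\Big)^{J-1}.$$

As $K/\Delta_0=O(\log^2K)$, we obtain $\|\kappa\|_\infty\le e^{O(K\log\log K)}K^{-m/2}$.

The $q\times q$ matrix with columns $V_{aj}(\pm r_j)$ equals $\pm\sqrt\Delta\,(\mathrm{Id}+o(1))$. Therefore also

$$|\sigma_{aj}^\pm|\le e^{O(K\log\log K)}K^{-m/2}.$$

Adding and subtracting, the same bound holds for the sum of $\xi_{ajt}\omega_j^t$ over even $t$, and for the sum over odd $t$.

Suppose that one of these sums has a nonzero coefficient. Since $2b\omega_j^2/(1-\omega_j^2)\le1/2$, its first nonzero term dominates. Its absolute value is then at least

$$\tfrac12K^{-m'/2}\ge\tfrac12e^{K\sqrt{\log K}/2}K^{-m/2},$$

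which is a contradiction. $\square$

### C.3 Combining the levels

Fix a good skeleton and a value $x$ of $f$. By Lemma 4, the event $f=x$ implies, for every level $i$, the event

$$\mathcal A_i:\qquad x-f_i-z^{\ell_i}\sum_{v\text{ of level }i}h_vF_{H_v}\in z^{\ell_i}\mathcal B(M_1)\pmod{z^{K+1}}.$$

This event depends only on the gadgets of levels at most $i$.

Condition on the levels less than $i$. We apply Lemma 5 with $\Gamma=(\mathbb Z[z]/z^{L+1})^q$ and $B=\mathcal B(M_1)$. Multiplication by $h_v$ is an automorphism of $\Gamma$, and Lemma 4 gives

$$h_v^{-1}(8B)\subseteq\mathcal B\big(8(K+1)MM_1\big).$$

So Lemma 6 verifies (4) for the gadgets with $j\le J_i=\lfloor(K-\ell_i-m)/2\rfloor$. Also $|2B|/|B|\le2^{q(K+1)}$. Hence $\mathcal A_i$ has conditional probability at most $e^{O(K)}(4/b)^{qJ_im'}$.

We multiply these bounds over the $O(1)$ levels. We have $m'\sim m$, $\log(b/4)\sim\log K$ and

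$$\sum_im(K-\ell_i-m)\ge\tfrac12(K-\ell_1-m)^2\ge\tfrac12(1-2\epsilon)^2K^2.$$

Thus (2) holds with $h=(\frac q4(1-2\epsilon)^2-o(1))K^2\log K$. Since $\epsilon$ is arbitrary, this proves the lower bound in model (i). $\square$

## Appendix D: Proof of Theorem 1 for the other models

In models (ii)–(iv) we use only the first level. Given a good skeleton, Lemma 4 shows that $x(o)$ determines $\sum_vh_vF_{H_v}$ modulo $z^m$. We apply Lemma 5 with $\Gamma=(\mathbb R[z]/z^m)^q$, $B=\{0\}$ and $\mathcal H'=\mathcal H\setminus\{\bullet\}$. It gives (2) with $h=|\mathcal H'|\log(b/4)-1$, provided that

$$\sum_{H\in\mathcal H'}\xi_H(F_H-F_\bullet)\equiv0\pmod{z^m}\tag{7}$$

has no nonzero integer solution with $\|\xi\|_\infty\le2b$.

### D.1 Models (ii) and (iii)

Take primes $p\in(\Delta_0,2\Delta_0]$ and $s\in(2\Delta_0,4\Delta_0]$, and an integer $0\le y\le p-2$. The root of the gadget $H_{psy}$ has $p-1$ children:

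- one *marker*, which has $s-1$ leaf children;
- $y$ nodes with one leaf child each;
- $p-2-y$ leaves.

In model (iii), all features are 1. In model (ii), we use a single value of $s$ and give the marker, alone, feature 2.

Let $R_{psy}(z)$ be the generating function of the probability that simple random walk on $\hat H_{psy}$, started at the root, is at the marker. Put $u=z^2$. Cutting at the last visit to the root gives

$$R_{psy}=\frac zp\cdot\frac1{1-uU_y(u)/p}\cdot\frac1{1-(1-1/s)u},$$

$$U_y(u)=\frac{\chi(z/2)}z+(p-2-y)+\frac y{2-u}+\frac1{s-(s-1)u}.$$

The coefficients of $U_y$ lie in $\mathbb Z[1/(2s)]$. For fixed $p$ and $s$, the numbers $U_y(0)=p-\frac32+\frac1s-\frac y2$ are distinct modulo $p$. We discard the value of $y$, if there is one, for which this residue is zero.

In model (ii), $R_{psy}$ is the second coordinate of $F_H-F_\bullet$. In model (iii), it is the rational coefficient of $s^{-1/2}$ in the first coordinate, and no gadget with a different marker involves this radical. By (F4), in both cases (7) implies

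$$\sum_{p,y}\xi_{psy}R_{psy}\equiv0\pmod{z^m}\quad\text{for every }s.$$

Fix $s$ and $p$. Multiply this relation by $p/z$ and substitute $u=pw$. The series belonging to $p$ now have $p$-integral coefficients and reduce modulo $p$ to $1/(1-U_y(0)w)$. The series belonging to other primes were already $p$-integral in $u$, so their coefficients of $w^k$ are divisible by $p^k$.

Compare the coefficients of $w^k$ for consecutive $k$ starting at $k_0=\lfloor m/3\rfloor$, taking as many values of $k$ as there are retained values of $y$. All of them satisfy $2k+1<m$, since $p=o(m)$. The resulting square matrix reduces modulo $p$ to $(U_y(0)^k)_{k,y}$, which is invertible by Vandermonde's formula. Hence $p^{k_0}$ divides every $\xi_{psy}$.

With $b=2^m$ we have $2b<p^{k_0}$, so $\xi=0$. By the prime number theorem, $|\mathcal H'|=K^{2-o(1)}$ in model (ii) and $|\mathcal H'|=K^{3-o(1)}$ in model (iii). This gives $h=K^{3-o(1)}$ and $h=K^{4-o(1)}$. $\square$

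### D.2 Model (iv)

Let $s=\lfloor\sqrt K/\log^2K\rfloor$, and let $S$ run over the $s$-element subsets of the first $2s$ odd primes. The gadget $H_S$ is a path of $s$ nodes starting at the root, with leaves added so that their degrees in $\hat H_S$ are the elements of $S$. All features are 1. It has $O(s^2\log s)=O(\Delta_0)$ nodes.

A walk that follows this path and ends at a leaf of its last node has length $s<m$ and weight $\prod_{p\in S}p^{-\gamma}$. As $\gamma\notin\mathbb Z$, the radical of this weight involves every prime of $S$. This radical occurs in $F_{H_S}$ with a nonzero coefficient, because all weights are positive. It occurs in no other $F_H$.

By (F4), (7) forces $\xi=0$. Taking $b=8$ gives $h\ge2^s\log2-1=\exp(K^{1/2-o(1)})$. $\square$

### D.3 Model (v)

Let $j=\lceil\epsilon K\rceil$ and $k=K-j$. For a node $v$ at depth $k$, let $p_v$ be the probability that the radius-$j$ ball of an independent tree is isomorphic to that of $T_v$. This ball determines the walk counts up to length $j$. So by model (i), each $v$ independently has $p_v\le e^{-j}$ with probability bounded away from zero.

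If $T$ is tame, there are at most $K^{Z_1+\dots+Z_k}$ isomorphisms between its first $k$ generations and those of another tree. A union bound over them gives

$$\mu_K(x(o))\le K^{Z_1+\dots+Z_k}\prod_vp_v.$$

By (F1), w.h.p. $I_K\ge\Omega(jZ_k)-O(Z_k\log K)\ge c^{(1-2\epsilon)K}$. This completes the proof of Theorem 1. $\square$

## Appendix E: Proof of Theorem 2

We first exclude coincidences between nearby nodes.

**Lemma 7.** *In each model, the following holds for $T$ w.h.p. as $K\to\infty$. If two children of $o$ have descendants at depth $K$, then no node $v\ne o$ of depth at most $2K+2$ has $x(v)=x(o)$.*

*Proof.* Model (v) refines model (i), so it suffices to treat GA-MLPs. By (F1), w.h.p. every child of $o$ with a descendant at depth $K$ has at least $c^{k/2}$ descendants at each depth $k\in[K/2,K]$.

Fix a child $u$ of $o$, condition on the tree outside $T_u$, and fix $v\ne o$ outside $T_u$. Reveal the features and degrees in $T_u$ one depth at a time. The nodes $w\in T_u$ at depth $k$ are at distance at least $k+1$ from $v$. There are two cases.

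- If $\beta\ne0$ or $q\ge2$, then (1) shows that the first coordinate of $x_k(o)-x_k(v)$ is an already revealed quantity plus $\sum_wa_wd_w^{-\beta}1\{X_w=1\}$.
- If $\beta=0$ and $q=1$, then $\gamma\ne1$ in our models, and $x_{k+1}(o)-x_{k+1}(v)$ is an already revealed quantity plus $\sum_wa_wd_w^{1-\gamma}$.

In both cases the weights $a_w$ are positive and already revealed. The remaining factors are i.i.d. with a fixed nondegenerate law. When there are at least $c^{k/2}$ terms, (F3) bounds the conditional probability that the difference vanishes by $O(c^{-k/4})$.

The product over $K/2\le k<K$ is $e^{-\Omega(K^2)}$, and the expected number of relevant pairs $(u,v)$ is $e^{O(K)}$. Finally, every $v\ne o$ lies outside the subtree of one of the two children in the statement. $\square$

Classes only split as $K$ grows. So in parts 1 and 2 we may take $K=\lfloor K^-\rfloor$ and $K=\lceil K^+\rceil$. In all three parts we then have $K\to\infty$ and $K\le\sqrt{\log n}$.

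**Part 1.** Lemma 2 gives $|\mathcal S_K|\le n^{1-\eta}$ for some $\eta>0$. By (F2) and Markov's inequality, w.h.p. only $o(n)$ nodes have $x(v)\notin\mathcal S_K$.

**Part 2.** Let $h$ be such that $\mathbb P(I_K\ge h\mid T\text{ infinite})\to1$. Let $\mathcal N(v)$ be the rooted subgraph, with features, formed by the edges that meet the radius-$K$ ball around $v$. It determines $x(v)$. W.h.p. all degrees in $G$ are at most $\log n$, so every $\mathcal N(v)$ has at most $n^{0.1}$ nodes. Let $\mathcal T$ be the set of rooted trees of depth at most $K+1$ with at most $n^{0.1}$ nodes and $I_K\ge h$.

Fix a node $u$, and couple its ball of radius $3K+3$ with that of $T$. If $u\in\mathcal C$ and the coupling succeeds, two children of the root have descendants at depth $K$. The probability that $T$ reaches depth $K$ but is finite tends to zero. So by Lemma 7, outside an event of probability $o(1)$, $u\in\mathcal C$ implies two things: $\mathcal N(u)\in\mathcal T$, and no other node within distance $2K+2$ shares the class of $u$.

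Now fix $v\ne u$, reveal $\mathcal N(v)$, and suppose that it has at most $n^{0.1}$ nodes. If $\mathrm{dist}(u,v)>2K+2$, then $\mathcal N(u)$ lies in the unexplored graph on the remaining nodes. Explore it breadth first. While the explored part has at most $n^{0.1}$ nodes, each offspring number is $\mathrm{Bin}(n',c/n)$ with $n-2n^{0.1}\le n'\le n$. Its relevant probabilities are at most $e^{O(n^{-0.9})}$ times the Poisson ones. Hence each tree in $\mathcal T$ is at most twice as likely as under $T$, and

$$\mathbb P\big(\mathcal N(u)\in\mathcal T,\ \mathrm{dist}(u,v)>2K+2,\ x(u)=x(v)\ \big|\ \mathcal N(v)\big)\le2e^{-h}.\tag{8}$$

At $K=\lceil K^+\rceil$, Theorem 1 allows $h=(1+\eta)\log n$ for some $\eta>0$. Summing (8) over $v$ shows that, with probability $1-o(1)$, $u$ is either outside $\mathcal C$ or alone in its class. Markov's inequality gives part 2.

**Part 3.** Here we may take $h=(\tau^2-\epsilon/2)\log n$. Then (8) and Markov's inequality give the upper bound on class sizes. For the lower bound, Lemma 2 gives $|\mathcal S_K|\le n^{\tau^2+o(1)}$. So the classes that have a value in $\mathcal S_K$ and size below $n^{1-\tau^2-\epsilon}$ contain $o(n)$ nodes in total, and only $o(n)$ nodes have values outside $\mathcal S_K$. $\square$

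## Appendix F: Proof of Corollaries 1 and 2

**Lemma 8.** *Let $x$ and $t$ be discrete random variables. Let $\mathcal S$ be a finite set of values of $x$, and let $\mathcal R$ be a set of values of $t$, each of probability at most $p$. Assign independent uniform signs $\sigma$ to the values of $t$, and set $Y=\sigma(t)$. Then*

$$\mathbb E_\sigma\big\|\mathbb E[Y\mid x]\big\|_2^2\le2p|\mathcal S|+2\,\mathbb P(t\notin\mathcal R)+\mathbb P(x\notin\mathcal S).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the indicators $1\{x=s\}$, $s\in\mathcal S$. Since $|Y|=1$,

$$\|\mathbb E[Y\mid x]\|_2^2\le2\|\Pi(Y1\{t\in\mathcal R\})\|_2^2+2\,\mathbb P(t\notin\mathcal R)+\mathbb P(x\notin\mathcal S).$$

The squared norm on the right has mean $\sum_{r\in\mathcal R}\|\Pi1\{t=r\}\|_2^2\le p\operatorname{tr}\Pi\le p|\mathcal S|$. $\square$

Take $t$ to be the aggregation tree of the stated depth, so that $Y$ is the output of a GNN. The smallest mean squared error of a function of $x$ is $1-\|\mathbb E[Y\mid x]\|_2^2$. It suffices to treat the largest permitted $K$.

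For Corollary 1, use the law of $T$ conditioned to be infinite. Lemma 2 gives $\log|\mathcal S_K|\le c^{(1-\theta\epsilon+o(1))R}$. Theorem 1 for model (v) gives a set $\mathcal R$ of probability $1-o(1)$ with $p=O(\exp(-c^{(1-\epsilon)R}))$. The bound in Lemma 8 tends to zero, so some choice of signs works.

For Corollary 2, part 1, use the uniform measure on $\mathcal C$. Let $\mathcal S$ consist of all values of $x$ that occur, and let $\mathcal R$ consist of the values of $t$ that occur exactly once. By Theorem 2, w.h.p. $|\mathcal S|=o(n)$ and $\mathbb P(t\notin\mathcal R)=o(1)$, while $p=1/|\mathcal C|=O(1/n)$. Averaging over both $G$ and the signs shows that, for each $n$, some fixed choice of signs has $\mathbb E\,\mathrm{err}_K(Y)=1-o(1)$.

For part 2, let $\rho$ output the label of each node that is alone in its class, and zero otherwise. By Theorem 2, its error is $o(1)$ for all $Y$ simultaneously. $\square$
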